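# Synchrony and the collective firing threshold of finite active rotator networks subject to weak white noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-time behavior of $N$ identical active rotators, with all-to-all sine coupling $w$ and independent white noises of intensity $D$, is studied without any moment closure. The results hold for every $w>0$, for pinning force $a$ in a bounded range, and for all $D$ below a bound that is *independent of $N$*. We prove that in the stationary regime the network is nearly synchronous, except with probability $e^{-\kappa N/D}$. Its collective firing has, as $N\to\infty$, a sharp threshold $a_c=1+D/2w+O(D^2)$. When $D/N$ and $a-a_c$ tend to zero, the firing rate follows an explicit Airy scaling law, uniformly in $N$. Within the window $|a-a_c|=O((D/N)^{2/3})$ the interspike intervals become independent with a nondegenerate limit law, and the variance of the order parameter is of order $(D/N)^{1/3}$ rather than $D/N$.

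## I. INTRODUCTION

Independent noises can make a population of excitable units fire together, although a noiseless unit would stay at rest. The standard model of this effect is the active rotator (AR) network of Shinomoto and Kuramoto [1,2]. Using the Fokker–Planck equation (FPE) for $N=\infty$, they found a transition between a stationary (S) state and a time-periodic (P) state. Kurrer and Schulten [3] closed the FPE by a Gaussian ansatz and placed the transition at $a_c=1+D/2w$.

Hasegawa [4] asked what becomes of this picture for finite $N$. His dynamical mean-field approximation (DMA) consists of three equations, for a mean phase and for a local and a global variance, with $N$ as a parameter. It presupposes that at weak noise the phases form one narrow cluster, whatever the coupling strength and the network size. It predicts an $N$-dependent S–P boundary, whose fitted form differs from that of Ref. [3], and a global variance proportional to $1/N$ in the S state.

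Ohta and Sasa [5] later found numerically that interspike intervals scale as $N^{1/3}$ in a window of width $N^{-2/3}$. They explained these exponents by assuming synchrony and neglecting the width of the cluster. Similar scaling at a different fold has been obtained from closures in Ref. [6].

The closest rigorous results concern other regimes. Giacomin, Pakdaman, Pellegrin and Poquet [7] proved noise-induced periodicity for $N=\infty$ when the intrinsic dynamics is a small perturbation of the Kuramoto model, for initial data near its synchronized states. Phase diffusion on times of order $N$ is known for the Kuramoto model [8] and near stable cycles of certain mean-field systems [9]. To our knowledge, neither the one-cluster hypothesis nor the finite-size law of the transition has been proved for the AR network. Its dynamics is irreversible, and its invariant measure is not explicit.

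In this paper we prove both at weak noise, for every attractive coupling and uniformly in $N$. Several tools come from earlier work:

- Noiseless identical rotators move by Möbius maps [10,11].
- The volume identity (A1) is a form of the Liouville identity computed by Taga and Nakao [12].
- Deducing convergence from volume expansion follows Rantzer [13]; see also Ref. [14].
- Comparing costs of entrance and exit is the method of Freidlin and Wentzell [15]. Here it has to be made uniform in the dimension.
- Projection on a critical mode goes back at least to Dawson [16], and the resulting one-dimensional diffusion is classical [17,18].

Section II defines the model and the observables, and Sec. III states the theorems. Section IV compares them with DMA, and Sec. V concludes. The proofs are given in Appendices A–D.

## II. FINITE ACTIVE ROTATOR NETWORKS

### A. Basic formulation

With the intrinsic frequency scaled to one, the network is

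$$d\phi_j=\Big[1-a\sin\phi_j+\frac wN\sum_{k=1}^N\sin(\phi_k-\phi_j)\Big]dt+\sqrt{2D}\,dW_j ,\tag{1}$$

where the $W_j$ are independent Brownian motions. We fix $w>0$ and $\bar a>1$ throughout, and take $0\le a\le\bar a$.

Put $\theta_j=\phi_j-\pi/2$ on the circle $\mathbb T$. Let $n_t$ be the empirical measure of the $\theta_j(t)$, write $\langle f,n\rangle=\int f\,dn$, and let $z=\langle e^{i\theta},n\rangle$ be the order parameter. With

$$\sigma_h(\theta)=\operatorname{Im}(he^{-i\theta}),\qquad b_H=1+\sigma_H,\qquad F(\theta)=1-a\cos\theta,$$

Eq. (1) becomes

$$d\theta_j=b_H(\theta_j)\,dt+\sqrt{2D}\,dW_j,\qquad H=-ia+wz.\tag{2}$$

For a frozen field $H$, a single rotator has the invariant density

$$p_H(\theta)\propto\int_\theta^{\theta+2\pi}\exp\Big(-\frac1D\int_\theta^u b_H\Big)du .\tag{3}$$

The steady states of the FPE are the $p_H$ for which

$$H=-ia+wZ(H),\qquad Z(H)=\langle e^{i\theta},p_H\rangle .\tag{4}$$

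For finite $N$, Eq. (2) is a nondegenerate diffusion on a torus, so its law converges from every initial state to a unique invariant measure. The theorems below refer to this *stationary regime*. We write $\varepsilon=D/N$.

### B. Various quantities

**Firing rate.** A collective spike is recorded whenever $\operatorname{Re}z=N^{-1}\sum_j\sin\phi_j$ completes a downcrossing of $[-\frac12,\frac12]$. Let $\mathcal N(T)$ count the downcrossings in $[0,T]$. This count is additive over adjacent intervals up to an error 0 or 1. Hence $\nu=\lim_{T\to\infty}\mathcal N(T)/T$ exists almost surely, does not depend on the initial state, and satisfies

$$|\nu-\mathbb E\,\mathcal N(T)/T|\le 1/T.\tag{5}$$

For $D\le1$ the drift and diffusion coefficient of $\operatorname{Re}z$ are bounded uniformly in $N$. Therefore $\mathbb E\,\mathcal N(T)^2\le C(1+T)^2$.

**Global fluctuation.** We use $\rho=\mathbb E|z-\mathbb Ez|^2$, the circular counterpart of the global variance of DMA.

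**Scaling function.** Let $\tau_x$ be the time in which the diffusion $dY=(x+Y^2)dt+\sqrt2\,dW$ runs from $-\infty$ to $+\infty$. Its inverse mean is [17,18]

$$\Lambda(x)=\Big[\sqrt\pi\int_0^\infty u^{-1/2}e^{-xu-u^3/12}du\Big]^{-1}=\frac{1}{\pi^2[\mathrm{Ai}^2(-x)+\mathrm{Bi}^2(-x)]}.\tag{6}$$

It is positive and continuous, tends to $0$ at $-\infty$, and behaves as $\sqrt x/\pi$ at $+\infty$.

## III. RESULTS

### A. Phase diagram at weak noise

The first theorem establishes the one-cluster hypothesis.

**Theorem 1.** *For every $r>0$ there are $\kappa,D_0>0$, depending only on $w,\bar a,r$, with the following property. Let $D\le D_0$, $N\ge1$ and $e^{-\kappa/D}\le q\le1$. Then, with stationary probability at least*

$$1-\exp(-\kappa\lceil qN\rceil/D),\tag{7}$$

*there is at every time $t\in[0,1]$ an arc of length $2r$ outside which lie fewer than $qN$ rotators.*

Taking $q=r<1$ gives $\mathbb P(|z|<1-3r)\le e^{-\kappa rN/D}$. Thus incoherent, multi-cluster and chaotic motions that stay away from synchrony have exponentially small weight.

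The second theorem says when the cluster fires.

**Theorem 2.** *There is $D_1=D_1(w,\bar a)>0$ such that for $D\le D_1$, Eq. (4) has a turning point at*

$$a_c(D)=1+\frac{D}{2w}+O(D^2).\tag{8}$$

*For fixed $D\le D_1$ and $a\in[0,\bar a]$, as $N\to\infty$:*

- *(P) if $a<a_c$, then $\liminf\nu>0$;*
- *(S) if $a>a_c$, then $\nu=O(N^{-k})$ for every $k$.*

In the range $1<a<a_c$, noise therefore sustains collective firing in arbitrarily large networks of excitable units.

### B. Network-size ($N$) dependence at the S–P boundary

**Theorem 3.** *There are functions $\alpha(D),\beta(D)$ on $(0,D_1]$, bounded above and away from zero, with $\alpha\to4^{-1/3}$ and $\beta\to2^{1/3}$ as $D\to0$, such that the following holds. Put*

$$x=\beta(D)\,[a_c(D)-a]\,(N/D)^{2/3}.$$

*Along any sequence of parameters with $D\le D_1$, $N\ge1$, $D/N\to0$ and $a-a_c(D)\to0$,*

$$\nu=\alpha(D)\,(D/N)^{1/3}\big[(1+o(1))\Lambda(x)+o(1)\big].\tag{9}$$

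*If in addition $x$ tends to a finite limit $x_0$, then:*

- *(i) any fixed number of successive interspike intervals following the first spike after time 0, multiplied by $\alpha(D/N)^{1/3}$, converge in law to independent copies of $\tau_{x_0}$;*
- *(ii) $\rho/(D/N)^{1/3}$ is eventually bounded above and away from zero.*

The theorem covers $N\to\infty$ at fixed $D$, $D\to0$ at fixed $N$, and all joint limits. For example, take $a=1$ and $D\to0$. Then $\nu\simeq\Lambda(0)(D/4N)^{1/3}$ when $N\ll D^{-1/2}$, while $\nu\simeq\sqrt{D/w}/2\pi$ when $N\gg D^{-1/2}$. Small networks are driven by their mean noise, and large ones by the width of the cluster.

| state | condition | firing rate $\nu$ |
|---|---|---|
| S | $a>a_c$ | below every power of $1/N$ |
| boundary | $a=a_c$ | $\sim\alpha\Lambda(0)(D/N)^{1/3}$ |
| P | $a<a_c$ | bounded away from 0 |

**Table 1.** Behavior as $N\to\infty$ at fixed $D\le D_1$.

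## IV. DISCUSSIONS

Reference [4] reported the fit $a_c-1\simeq[2.25-1.75\,w(1-1/N)]D$ and noted its conflict with Ref. [3]. By Theorem 2, the true slope at $D=0$ is the Kurrer–Schulten value $1/2w$ for every $w$. The fit for $N=\infty$ reproduces this value at $w=1$, but not in general.

At finite $N$ the sharp boundary of DMA is replaced by the crossover (9). A formal expansion of the DMA equations, which is not used in the proofs, puts their boundary at

$$a\simeq1+\frac{D}{2w}\Big(1-\frac1N\Big)+\frac32\Big(\frac{D}{2N}\Big)^{2/3}.$$

To leading order, its displacement from the $N=\infty$ boundary corresponds to $x=-3\cdot2^{-4/3}$. DMA thus finds the correct width of the window. At that value of $x$, however, the network still fires at about a quarter of its threshold rate.

The $1/N$ law for global fluctuations does not extend to the threshold. Spikes are excursions of size one that occupy a fraction of time of order $(D/N)^{1/3}$, and they determine the order of $\rho$. The relative spread of the interspike intervals also remains finite there as $N$ grows. For small fixed $D$, Theorem 3 proves the scales $N^{1/3}$ and $N^{-2/3}$ observed in Ref. [5].

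The constants $D_0$ and $D_1$ are not explicit, and the loss of synchrony at stronger noise is not treated. The limit $t\to\infty$ is taken at fixed $N$, so nothing is asserted about individual solutions of the FPE. The proof of Theorem 1 uses that both the pinning force and the coupling are first harmonics.

## V. CONCLUSIONS

For identical ARs with any attractive sine coupling, bounded pinning force and sufficiently weak noise, we have proved the following.

(1) The stationary regime is concentrated near synchrony, uniformly in $N$.

(2) Collective firing has a sharp large-$N$ threshold $a_c=1+D/2w+O(D^2)$.

(3) As $D/N\to0$ and $a\to a_c$, the rate obeys the scaling law (9).

(4) In the critical window the intervals are asymptotically independent, and the global variance is of order $(D/N)^{1/3}$.

## APPENDIX A: APPROACH TO SYNCHRONY

In the appendices, $c$ and $C$ denote positive constants independent of $N$, $D$ and $a$.

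Fix $a_0\in[0,\bar a]$ and put $F_0=1-a_0\cos\theta$. If $a_0\le1$, let $\mathcal C=\mathbb T$. If $a_0>1$, let $\mathcal C$ be a closed arc around the stable zero of $F_0$ on which $F_0'<0$.

**Lemma 1.** *For any $\eta,d'>0$ there is a time $T'$ with the following property. If $D$ and $|a-a_0|$ are small enough, then for every $N$ and every initial configuration, with probability at least $e^{-\eta N/D}$, all phases at time $T'$ lie within $d'$ of one point of $\mathcal C$.*

*Proof.* **Volume expansion.** Let $G$ be the group of orientation-preserving Möbius maps of the circle. It is generated by the velocity fields $1$, $-\sin\theta$ and $\cos\theta$. Suppose that $G$ acts on a manifold $M$ and preserves a smooth measure $m$. Suppose also that an equivariant map $M\to\mathbb T^N$ is given, so that $H=-ia_0+wz$ is a function on $M$.

Let $E_0,E_1,E_2$ be the three generators on $M$. The complete vector field $V=E_0+(\operatorname{Re}H)E_1+(\operatorname{Im}H)E_2$ is mapped to the noiseless dynamics (2). Each $E_k$ is divergence free, so

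$$\operatorname{div}V=E_1\operatorname{Re}H+E_2\operatorname{Im}H=w\langle\sin^2\theta+\cos^2\theta,n\rangle=w.\tag{A1}$$

The flow of $V$ therefore multiplies $m$ by $e^{wt}$.

**Three jumps.** Measure distances between configurations in root mean square, and let $h>0$ be small. We reach a synchronous state in $\mathcal C$ by three jumps of size $O(h)$. Each is followed by the noiseless flow for a time at least 1 that depends neither on $N$ nor on the configuration.

(i) Order the phases as $0\le\theta_1\le\dots\le\theta_N<2\pi$ and put $\theta_j'=(1-h)\theta_j+2\pi hj/N$. All cyclic gaps are now at least $2\pi h/N$. An arc of length $h^3$ thus contains at most $h^2N+1$ of the new phases.

There is a compact set $\mathcal K\subset G$, depending only on $h$, such that each $g\notin\mathcal K$ maps the complement of some arc of length $h^3$ into an arc of length $h$. Let $U$ be the set of $g$ that move every point by less than $h$. Apply (A1) to $M=G$, with left Haar measure and the map $g\mapsto g\theta'$. If $e^{wT_1}m(U)>m(\mathcal K)$, some $g\in U$ is outside $\mathcal K$ at time $T_1$.

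Jump to this $g\theta'$. At time $T_1$, all but at most $h^2N+1$ phases lie in an arc of length $h$.

(ii) A displacement of size $O(h)$ now puts $N-1$ rotators at one point $\theta_A$, leaving the last at some $\theta_B$. (For $N=1$ we merely wait during this step.) On pairs of distinct points, $G$ preserves the measure

$$\frac{d\theta_A\,d\theta_B}{\sin^2((\theta_A-\theta_B)/2)}.$$

Pairs at distance at least $h$ have finite total measure, while a box of side $h$ has measure at least $h^2$. By (A1), some pair in the box around $(\theta_A,\theta_B)$ is at distance less than $h$ at a time $T_2(h)$. Jump to that pair.

(iii) Merge the two clusters. If $a_0>1$, place the common phase at distance at least $h$ from the unstable zero of $F_0$. It then lies in $\mathcal C$ at a time $T_3(h)$.

**From jumps to noise.** Let $\Phi_t$ be the noiseless flow. Its vector field has Lipschitz constant at most $\bar a+2w$, in both the root-mean-square and the maximum norm. A jump from $\theta$ to $\tilde\theta$ is realized by the path $\Phi_t(\tilde\theta)+(1-t)(\theta-\tilde\theta)$, $0\le t\le1$. The whole route, of duration $T'=T_1+T_2+T_3$, therefore needs additional forces $u_j(t)$ with $\sum_j\int u_j^2\le Ch^2N$.

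For any $u\in L^2[0,T]$ and $d>0$, the Cameron–Martin formula and the symmetry of $W$ give

$$\mathbb P\Big(\sup_{t\le T}\Big|\sqrt{2D}\,W(t)-\int_0^tu\Big|\le d\Big)\ge\frac12\exp\Big(-\frac1{4D}\int_0^T u^2\Big)\tag{A2}$$

once $D$ is small in terms of $T$ and $d$. These events hold for all $j$ simultaneously with probability at least $2^{-N}e^{-Ch^2N/D}$. This exceeds $e^{-\eta N/D}$ if first $h$ and then $D$ are small. For small $d$ and $|a-a_0|$, Gronwall's inequality in the maximum norm completes the proof. ∎

## APPENDIX B: DERIVATION OF THEOREM 1

By compactness it suffices to treat $a$ near a fixed $a_0$. We show that leaving synchrony costs a fixed multiple of $N/D$, whereas by Lemma 1 the cost of returning is an arbitrarily small multiple.

**1. Contraction.** There are $d_0,C_0>0$ such that every curve with $\psi(0)\in\mathcal C$ and $|\dot\psi-F_0(\psi)|\le d_0$ stays in $\mathcal C$ and satisfies

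$$\int_{t_1}^{t_2}F_0'(\psi)\,dt\le C_0+\frac w4(t_2-t_1).\tag{B1}$$

This is clear for $a_0>1$. For $a_0\le1$ we have $F_0'^2\le2F_0$, so $\frac{d}{dt}\log(F_0(\psi)+d_0)$ differs from $F_0'(\psi)$ by at most

$$\frac{2d_0\sqrt{2F_0}}{F_0+d_0}\le\sqrt{2d_0}.$$

It suffices to take $\sqrt{2d_0}\le w/4$.

Let $\psi$ now be a noiseless probe driven by the actual field: $\dot\psi=b_{H(t)}(\psi)$, with $\psi(0)\in\mathcal C$. Put $y_j=\theta_j-\psi\in(-\pi,\pi]$ and $S=N^{-1}\sum|y_j|$. For a small $d$, assume $|a-a_0|\le d$ and let $\zeta$ be the first time at which $S\ge d$. Before $\zeta$ we have $|z-e^{i\psi}|\le d$. Hence $|\dot\psi-F_0(\psi)|\le(w+1)d\le d_0$, and

$$dy_j=\big[(F_0'(\psi)-w)\sin y_j+F_0''(\psi)(1-\cos y_j)+O(d|y_j|)\big]dt+\sqrt{2D}\,dW_j.\tag{B2}$$

Divide time into steps of integer length $T$, and measure time from the start of the current step. Let $\xi_j$ be the maximum of $\sqrt{2D}|W_j(t)-W_j(l)|$ over integers $0\le l<T$ and $t\in[l,l+1]$.

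For small $r_0$ and $d$, the drift in (B2) on $|y_j|\le r_0$ is $y_j$ times a bounded coefficient that is at most $F_0'(\psi)-3w/4$. Use variation of constants, integrating the noise by parts on each unit interval. With (B1) this gives

$$|y_j(t)|\le C_1\big(e^{-wt/2}|y_j(0)|+\xi_j\big),\tag{B3}$$

valid before $\zeta$ and as long as $|y_j|\le r_0$. Here $C_1\ge1$ is independent of $T$ and $d$.

Set $r_1=\min(r,r_0)/3C_1$, $\xi_0=r_1/2C_1$ and $c_1=\xi_0^2/16$. Require $C_1e^{-wT/2}\le\frac12$. Before $\zeta$, a rotator with $|y_j(0)|\le r_1$ and $\xi_j\le\xi_0$ stays within $\min(r,r_0)$ of the probe and ends the step with $|y_j|\le r_1$. For small $D$,

$$\mathbb P(\xi_j>\xi_0)\le2Te^{-4c_1/D}\le e^{-3c_1/D}.$$

**2. Recapture of a stray rotator.** Consider (B2) with $d=D=0$ and $\dot\psi=F_0(\psi)$. Fix a small $u_0\in(0,\sqrt{c_1}]$. From the same initial state, apply a constant force $u=0$ or $u=u_0$ during $[0,1]$. The two values of $y(1)$ are separated on the circle by a distance bounded below, uniformly in the initial state.

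Afterwards $y=0$ is invariant, and elsewhere $v=\cot(y/2)$ solves the affine equation

$$\dot v=(w-F_0'(\psi))v-F_0''(\psi).$$

By (B1), the difference of the two values of $v$ grows exponentially. We fix $T$ so large that one of the two forces always gives $|y(T)|\le r_1/2$.

Choose that force, and consider the event (A2) for $W_j$. Fix $d$ small in terms of $T$. By Gronwall's inequality, the true rotator then has $|y_j(T)|\le r_1$ on this event, unless $\zeta$ has occurred. Given the past, the event depends only on $W_j$ and has probability at least $e^{-c_1/D}$. By independent thinning we make its probability exactly $e^{-c_1/D}$.

**3. The number of strays.** Start with all $|y_j|\le\min(r_1,d/2C_1)$, and give each rotator a flag, initially 0. A flag 0 becomes 1 after a step with $\xi_j>\xi_0$. A flag 1 returns to 0 on the recapture event, for which we use $u=0$ after $\zeta$. Before $\zeta$, flag 0 at the start of a step implies $|y_j|\le r_1$.

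The flags are independent two-state Markov chains. Each equals 1 with probability at most $e^{-3c_1/D}/e^{-c_1/D}=e^{-2c_1/D}$. Call a rotator *exceptional* in a step if its flag is 1 at the beginning or at the end, and let $\hat q$ be the exceptional fraction. The bound $\mathbb P(\mathrm{Bin}(N,p)\ge l)\le(eNp/l)^l$ gives, for small $D$,

$$\mathbb P(\hat q\ge q)\le\exp(-c_1\lceil qN\rceil/2D),\qquad q\ge e^{-c_1/D}.\tag{B4}$$

Let $\bar\xi=N^{-1}\sum\xi_j$. Averaging (B3) over the rotators that are not exceptional gives

$$S(t)\le C_1e^{-wt/2}S(0)+C_1\bar\xi+\pi\hat q .$$

Say that a step *fails* if $C_1\bar\xi+\pi\hat q>d/4C_1$. Until the first failure, induction gives $S\le d/2C_1$ at the ends of steps and $S\le3d/4$ within them. So $\zeta$ is not reached before a failure.

We have $\mathbb Ee^{\xi_j^2/8D}\le1+2T$. By Chernoff's inequality and (B4), each step therefore fails with probability at most $e^{-\kappa_1N/D}$, for some $\kappa_1>0$.

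**4. The stationary law.** Apply Lemma 1 with $\eta=\kappa_1/4$ and $d'=\min(r_1,d/2C_1)$. Put $L=T'\lceil e^{2\eta N/D}\rceil$. From any initial state, a configuration as in part 3 is reached by time $L$, except with probability $\exp(-e^{\eta N/D})$. Start the probe and the flags at that stopping time.

The probability of a failure in a step beginning before $L+1$ is at most $(L+2)e^{-\kappa_1N/D}\le e^{-\kappa_1N/3D}$. The interval $[L,L+1]$ is covered by two steps, to which (B4) applies. During them, all rotators that are not exceptional are within $r$ of the probe.

This proves (7) on $[L,L+1]$ for every initial law, with a suitable $\kappa$. Taking the invariant law proves Theorem 1. ∎

## APPENDIX C: DERIVATION OF EQ. (8) AND OF THE COLLECTIVE VARIABLE

### 1. A rotator in a frozen field

Let $H_0=w-i$, so that $b_{H_0}=1-\cos\theta-w\sin\theta$. Choose an arc $I=(-r_*,r_*)$ and a small closed square $\mathcal U$ around $H_0$ with two properties. For $H\in\mathcal U$ we have $b_H'\le-w/2$ on $I$, and the stable zero $\theta_H$ of $b_H$ satisfies $|\theta_H|\le r_*/2$. Let $P_t$ be the semigroup of $L_H=D\partial^2+b_H\partial$.

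Consider a family of smooth functions depending on $D$ and possibly on other parameters. We call it *tame* if, for each $k$, its $C^k(\mathbb T)$ norms are bounded by a power of $1/D$, and its $C^k$ norms on each compact subarc of $I$ are bounded. Derivatives and products of tame families are tame.

**Lemma 2.** *If $f$ is tame, so is the family $(1+t)^7(P_tf)'$, with $t\ge0$ and $H\in\mathcal U$. If $J,J'\subset I$ are compact arcs with $\theta_H\in J\subset\operatorname{int}J'$, then for small $D$*

$$\sup_J|(P_tf)'|\le e^{-wt/2}\sup_{J'}|f'|+D(1+t)^{-7}.\tag{C1}$$

*Proof.* Take $f$ real. The Fourier coefficients of $P_tf$ satisfy

$$\dot f_m=(im-Dm^2)f_m+\tfrac12\big[H(m+1)f_{m+1}-\bar H(m-1)f_{m-1}\big].$$

Put $\|f\|_k^2=\sum_{m\ge1}m^{2k}|f_m|^2$. For $k=\frac12$ the terms containing $H$ cancel in the time derivative; this is the Möbius invariance of the Dirichlet integral. Hence $\|P_tf\|_{1/2}\le e^{-Dt}\|f\|_{1/2}$.

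For integer $k\ge1$, integrate by parts and then split the frequencies at $m\sim D^{-1/2}$:

$$\frac d{dt}\|P_tf\|_k^2\le-2D\|P_tf\|_{k+1}^2+C\|P_tf\|_k^2\le-D\|P_tf\|_k^2+C'D^{-k}\|P_tf\|_{1/2}^2 .$$

It follows that

$$\|P_tf\|_k\le C_kD^{-k}e^{-Dt/2}\|f\|_k,\tag{C2}$$

which gives the global bounds.

For the local bounds, $g_k=\partial^kP_tf$ solves $\partial_tg_k=L_Hg_k+kb_H'g_k$ plus a combination of $g_1,\dots,g_{k-1}$ with bounded coefficients. Apply the Feynman–Kac formula up to the exit time $\tau$ from $J'$. The killing rate is at least $w/2$.

The drift points towards $\theta_H$, so the standard small-noise exit estimate gives $\mathbb E_\theta e^{-w\tau/4}\le e^{-c/D}$ for $\theta\in J$. By (C2), the boundary term is at most a power of $1/D$ times $e^{-c/D}e^{-Dt/2}$, which is below $D(1+t)^{-7}$ for small $D$. For $k=1$ this is (C1). Induction over nested arcs treats higher $k$. ∎

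The exponent in (3), as a function of $(\theta,u)$, has a unique maximum. It is positive and nondegenerate, and lies at $\theta_H$ and the following zero of $b_H$. Laplace's method gives the following estimates, uniformly on $\mathcal U$. The mass of $p_H$ outside a fixed neighborhood of $\theta_H$ is $O(e^{-c/D})$, and so is the mean velocity $\langle b_H,p_H\rangle$. For tame $f$,

$$\langle f,p_H\rangle=f(\theta_H)+O(D),\qquad |Z(H)|=1-\frac{D}{2|b_H'(\theta_H)|}+O(D^2).\tag{C3}$$

Let $\Gamma f$ solve $L_H\Gamma f=\langle f,p_H\rangle-f$ with $\Gamma f(0)=0$. Then $g=(\Gamma f)'=\int_0^\infty(P_tf)'dt$, so $\Gamma f$ is tame. Differentiating the equation once and twice at $\theta_H$ gives

$$b_H'g=-f'+O(D),\qquad 2b_H'g'+b_H''g=-f''+O(D).\tag{C4}$$

Differentiating the identity $\langle L_H\varphi,p_H\rangle=0$ in the direction $h\in\mathbb C$, and then taking $\varphi=\Gamma f$, gives

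$$\partial_h\langle f,p_H\rangle=\langle(\Gamma f)'\sigma_h,p_H\rangle .\tag{C5}$$

By (C3)–(C5), $Z(H)\to e^{i\theta_H}$ in $C^1(\mathcal U)$ as $D\to0$. At $H_0$, the real-linear map $w\,dZ$ tends to $h\mapsto i\operatorname{Im}h$.

### 2. The turning point

For small $\mathcal U$ and $D$, the equation $\operatorname{Re}H=w\operatorname{Re}Z(H)$ thus defines a smooth curve, on which $\theta_H$ is a coordinate ranging over a neighborhood of 0. Each of its points solves (4) for one value of $a$. On it, $|H-H_0|=O(|\theta_H|+D)$ and $\langle b_H,p_H\rangle=1-a\operatorname{Re}Z$. Hence (C3) gives

$$a=\frac1{\cos\theta_H}+\frac D{2w}+O(D|\theta_H|+D^2).$$

Define $a_c$ as the minimum of $a$ on the curve. It is attained at an interior point $H_c\to H_0$, and it satisfies (8).

From now on $L$, $P_t$, $\Gamma$ and $p$ refer to $H_c$. The tangent $h_*$ to the curve at $H_c$, normalized by $\operatorname{Im}h_*=w$, satisfies $w\,dZ(h_*)=h_*$ and tends to $iw$. Let $\dot p=\partial_{h_*}p_H$. By (C3)–(C5), for tame $f$,

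$$\langle f,\dot p\rangle=\int_0^\infty\langle(P_tf)'\sigma_{h_*},p\rangle\,dt=f'(0)+o(1)\qquad(D\to0).\tag{C6}$$

### 3. The collective variable

Let $\chi:\mathbb C\to\mathbb R$ be a left eigenvector of $w\,dZ$ for the eigenvalue 1, and put $\ell=\Gamma[w\chi(e^{i\theta})]$. Normalize $\chi$ by $\langle\ell,\dot p\rangle=1$. Then $\chi\to\operatorname{Im}$ as $D\to0$, and (C4) gives $\ell'(0)\to1$ and $\ell''(0)\to1/2w$. Consequently

$$\lambda=\chi(i)\to1,\qquad A=\langle\ell'\sigma_{h_*},\dot p\rangle\to\tfrac12,\qquad B=\langle\ell'^2,p\rangle\to1 .$$

The functions in Theorem 3 are $\alpha=(A^2B)^{1/3}$ and $\beta=\lambda(AB^2)^{-1/3}$.

Set

$$\delta=a_c-a,\qquad u_t=n_t-p,\qquad X=\langle\ell,u\rangle,\qquad h=H-H_c=i\delta+w\langle e^{i\theta},u\rangle .$$

We have $\langle L\ell,n\rangle=\lambda\delta-\chi(h)$, and (C5) gives $\langle\ell'\sigma_h,p\rangle=\chi(h)$. The linear terms therefore cancel in Itô's formula. For every $N$ we get exactly

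$$dX=\big[\lambda\delta+\langle\ell'\sigma_h,u\rangle\big]dt+dM,\qquad d[M]=2\varepsilon\langle\ell'^2,n\rangle\,dt,\tag{C7}$$

where $M$ is a martingale.

## APPENDIX D: DERIVATION OF THEOREMS 2 AND 3

Both theorems concern $\varepsilon\to0$. We choose a large $K$, then a small $r$, and then $D_1$. Let $J=[-3r,3r]$ and $J'=[-4r,4r]$. In parts 1 and 2, the constants $C$ do not depend on $r$.

### 1. A good event

Let $\mathcal F=\{\cos,\ \sin,\ \ell'\cos,\ \ell'\sin\}$, and put $\tilde f=f-\langle f,\dot p\rangle\ell$ for $f\in\mathcal F$. For any smooth $f$, Itô's formula gives

$$\langle f,u_t\rangle=\langle P_{t-t_0}f,u_{t_0}\rangle+\int_0^{t-t_0}\langle(P_\tau f)'\sigma_{h(t-\tau)},n_{t-\tau}\rangle\,d\tau+M_f(t_0,t),\tag{D1}$$

$$M_f(t_0,t)=\frac{\sqrt{2D}}N\sum_j\int_{t_0}^t(P_{t-t'}f)'(\theta_j(t'))\,dW_j(t').$$

We use $M$ and $M_f$ only on intervals where $n(J^c)\le D^K$, so we insert the indicator of this condition in their integrands.

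Let $\Psi=\arg z$ and $T=\varepsilon^{-k}$, with $k\ge1$ fixed. Outside an event whose probability is smaller than every power of $\varepsilon$, the following statements hold throughout $[0,T]$.

- **(G1)** At most a fraction $D^K$ of the rotators lie farther than $r^3$ from $\Psi$.
- **(G2)** $M$ and the martingale part of $\Psi$ oscillate by at most $\varepsilon^{4/9}$ on each unit interval.
- **(G3)** For all $t_0\le t$, $|M_{\tilde f}|\le\varepsilon^{4/9}$ for $f\in\mathcal F$, and $|M_{e^{im\theta}}|\le C_m\varepsilon^{4/9}$ for all $m\ge1$.

Property (G1) follows from Theorem 1 and a union bound, because

$$\lceil D^KN\rceil/D\ge\max(1/D,\ D^K/\varepsilon)\ge\varepsilon^{-1/(K+1)}.$$

Property (G2) is the exponential martingale inequality, with $\Psi$ stopped if $|z|$ falls to $\frac12$.

For (G3), take $K$ large and use Lemma 2. The field $M_f$ is then sub-Gaussian with variance parameter $O(\varepsilon)$, and its increments have parameter $O(\varepsilon(|\Delta t_0|+|\Delta t|))$. By chaining, its supremum on a unit square exceeds $y\sqrt\varepsilon$ with probability at most $Ce^{-cy^2}$. By (C2), one $K$ serves all Fourier modes, and we let $C_m$ grow fast enough to sum over $m$.

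We work on this good event. Its complement is negligible in (5), by the second-moment bound on $\mathcal N$.

Since $b_H(\Psi)=F(\Psi)$, Itô's formula with (G1) and (G2) gives

$$\Psi(t_2)-\Psi(t_1)=\int_{t_1}^{t_2}F(\Psi)\,dt+O(r^3),\qquad 0\le t_2-t_1\le1.\tag{D2}$$

Suppose that $|\delta|\le r^{5/2}$. Then $F\ge r^2/20$ outside $[-r/2,r/2]$, so $\Psi$ advances there. A *passage* runs from the first time $t_0$ at which the lifted $\Psi$ reaches $2\pi l-r$ until it first reaches $2\pi l+r$, for an integer $l$. If $|\Psi(0)|<r$, there is also an *initial passage* with $t_0=0$.

Consecutive passages are separated by a bounded time containing exactly one spike. During a passage we have $|\Psi|\le2r$ modulo $2\pi$, $n(J^c)\le D^K$, and $X=\Psi+O(r^2)$.

### 2. Reduction to one variable

Put

$$s=|\delta|^{1/2}+\varepsilon^{1/3},\qquad R=|X|+s+\varsigma ,$$

where $\varsigma(t)=(r^{-1/3}+t)^{-3}$ in an initial passage and $\varsigma=0$ otherwise. In every passage,

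$$R(t_0)\ge r/2,\qquad R\le5r,\qquad|\delta|\le R^2,\qquad\varepsilon^{4/9}\le R^{4/3}.$$

**Lemma 3.** *On the good event, during passages,*

$$|\langle\ell'\sigma_h,u\rangle-AX^2|\le\omega R^2,\qquad|\langle\ell'^2,n\rangle-B|\le\omega,\tag{D3}$$

*where $\omega\le Cr^{1/3}$, and $\omega\to0$ as $R\to0$ uniformly in $D\le D_1$ and $N$.*

*Proof.* Let $V=\max_{f\in\mathcal F}|\langle\tilde f,u\rangle|$. Since $\langle f,u\rangle=X\langle f,\dot p\rangle+\langle\tilde f,u\rangle$, we have

$$h=Xh_*+O(V+|\delta|).\tag{D4}$$

If $V\le R$, the first expression in (D3) is at most $C(V+R^2)R$. The main task is therefore to estimate $V/R$.

By (C6), $|\tilde f'|\le Cr$ on $J'$ for small $D$. Lemma 2 and (G1) then give

$$\langle|(P_\tau\tilde f)'|,\,n+p\rangle\le Cr(1+\tau)^{-7},\qquad|\langle P_\tau\tilde f,u_{t_0}\rangle|\le Cr^2(1+\tau)^{-7}.\tag{D5}$$

In particular $V(t_0)<R(t_0)$.

*A first bound.* Suppose that $V\le R$ on $[t_0,t]$. There $|h|\le CR$, the drift of $X$ is $O(R^2)$, and $|\dot\varsigma|\le3R^{4/3}$. By (G2), $X$ and $R$ oscillate on a unit interval by at most $C(\max R)^{4/3}\le\frac12\max R$. Hence $R^{-1/3}$ changes by at most $C$ on each such interval. For $0\le\tau\le t-t_0$ it follows that

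$$R(t-\tau)\le C(1+\tau)^3R(t),\qquad|X(t-\tau)-X(t)|\le C(1+\tau)^5R(t)^{4/3}.\tag{D6}$$

In particular $r\le C(1+t-t_0)^3R(t)$.

Insert (D5), (D6) and (G3) into (D1) for $\tilde f$. This gives

$$V(t)\le CrR(t)+R(t)^{4/3}\le Cr^{1/3}R(t).$$

For small $r$, continuity extends this bound to the whole passage. Also $\langle\ell'^2,u\rangle=O(r)$. Thus $\omega\le Cr^{1/3}$.

*Weak convergence.* The same estimate of (D1), applied to $e^{im\theta}$, gives $|\langle e^{im\theta},u_t\rangle|\le C_m'R(t)$. So the Wasserstein distance $\mathcal W$ between $n_t$ and $p$ tends to zero uniformly as $R(t)\to0$.

Let $\Omega(t)$ be the supremum of $|\langle g,u_t\rangle|$ over the tame family consisting of $\ell'^2$ and the functions $(1+\tau)^7(P_\tau\tilde f)'\sigma_{h_*}$. Using the Lipschitz bound either on $J$ or on $\mathbb T$, we get

$$\Omega\le C\min(\mathcal W+D,\ D^{-K}\mathcal W)\le C\,\mathcal W^{1/(K+1)}.$$

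Thus $\Omega$ is bounded and tends to zero uniformly with $R$. This proves the assertion about $\langle\ell'^2,n\rangle$.

*The improved bound.* In (D1) for $\tilde f$, split $h(t-\tau)$ into $X(t)h_*$ and a remainder. The remainder is bounded by (D4) and (D6). In the main term write $n=p+u$. The contribution of $p$, integrated over $(0,\infty)$, is $X(t)\langle\tilde f,\dot p\rangle=0$. For $Y=V/R\le1$ we obtain

$$\begin{aligned}Y(t)\le{}&Cr\int_0^{t-t_0}\frac{Y(t-\tau)}{(1+\tau)^4}\,d\tau+C\int_0^{t-t_0}\frac{\Omega(t-\tau)}{(1+\tau)^7}\,d\tau\\&+C(1+t-t_0)^{-4}+CR(t)^{1/3}.\end{aligned}$$

As $R(t)\to0$, Eq. (D6) forces $t-t_0\to\infty$ and $R(t-\tau)\to0$ for each fixed $\tau$. Let $Y^*$ be the upper limit of $Y$ as $R\to0$, taken over all parameters, good outcomes and times in passages. Fatou's lemma gives $Y^*\le CrY^*$. Hence $Y^*=0$ for small $r$. ∎

### 3. Proof of Theorem 2

Fix $D$ and $a$, and let $N\to\infty$.

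Suppose first that $|\delta|>r^{5/2}$, so that $|a-1|\ge r^{5/2}/2$. If $\delta>0$, then $F\ge r^{5/2}/2$ everywhere, and (D2) gives spikes at a rate bounded below.

If $\delta<0$, then $F\le-r^{5/2}/4$ on an arc around 0 of length of order $r^{5/4}$. By (D2), $\Psi$ cannot cross this arc forwards, and it cannot cross fixed neighborhoods of $\pm\pi/2$ backwards. Hence $\mathcal N(T)\le2$, and (5) gives $\nu=O(\varepsilon^k)$.

Suppose now that $0<|\delta|\le r^{5/2}$. After time $s^{-1/3}$ we have $\varsigma\le s$. By Lemma 3, the drift of $X$ during passages is then, for large $N$,

$$\lambda\delta+AX^2+O\big(r^{1/3}(X^2+|\delta|)\big).$$

If $\delta>0$, this is at least $\delta/2$. By (G2), passages have bounded duration, so $\liminf\nu>0$.

If $\delta<0$, the drift is at most $-|\delta|/4$ where $X^2\le|\delta|/2$. By (G2), $X$ cannot cross this interval forwards, so only an initial passage can be completed. Again $\nu=O(\varepsilon^k)$, and $k$ is arbitrary. ∎

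### 4. Proof of Theorem 3

Now $s\to0$, and we take $T=1/\varepsilon$.

**Comparison.** Fix a small $\vartheta>0$. Choose $x_1<r/2$ such that $\omega\le\vartheta$ when $R\le3x_1$. Consider a passage other than the initial one. For small $s$, the drift of $X$ is at least $cx_1^2$ where $|X|\ge x_1/2$. The passage therefore has an *inner part*, from the first visit of $X$ to $-x_1$ until its first visit to $x_1$, during which $X>-2x_1$. The rest of a firing cycle takes a time at most $C_\vartheta$.

In an inner part use the clock $B^{-1}\int\langle\ell'^2,n\rangle dt$, whose rate is $1+O(\vartheta)$. By the Dambis–Dubins–Schwarz theorem, $M$ becomes $\sqrt{2B\varepsilon}$ times a Brownian motion, which we continue independently after the inner part ends. The Brownian motions belonging to successive inner parts are independent.

In this clock, the drift of $X$ lies between $Q_-(X)$ and $Q_+(X)$, where

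$$Q_\pm(y)=\lambda\delta\pm C\vartheta s^2+(A\pm C\vartheta)y^2 .$$

Let $\tau^\pm$ be the time from $-x_1$ to $x_1$ for the diffusion with drift $Q_\pm$ and this same noise. The noise is additive, so comparison holds path by path on the good event. The duration of the inner part thus lies between $(1-C\vartheta)\tau^+$ and $(1+C\vartheta)\tau^-$. The successive pairs $(\tau^+,\tau^-)$ are independent and identically distributed. An initial passage obeys the same upper bound, with $s^{-1/3}+C_\vartheta$ added.

**Mean passage times.** For the drift $Q=\mu+A'y^2$ and noise $\sqrt{2E}\,dW$, the mean time from $-\infty$ to $+\infty$ is

$$m=\frac1E\int_{\mathbb R}dy\int_0^\infty e^{-\frac1E\int_{y-u}^yQ}\,du=\Big[(A'^2E)^{1/3}\,\Lambda\Big(\frac{\mu}{(A'E^2)^{1/3}}\Big)\Big]^{-1}.\tag{D7}$$

The second equality follows by doing the Gaussian integral in $y$. Let $m_\pm$ be the values for $Q_\pm$ and $E=B\varepsilon$. They are at least $c/s$.

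Restricting the outer integral to $|y|\le x_1$ gives $\mathbb E\tau^\pm$. For $|y|\ge x_1$ and small $s$ we have $\int_{y-u}^yQ\ge A'uy^2/8$. Hence $\mathbb E\tau^\pm=m_\pm-O(1/x_1)$. The mean time to reach $x_1$ from any lower point is at most $m_\pm$, so the Markov property gives $\mathbb E(\tau^\pm)^2\le2m_\pm^2$.

**The rate.** For independent copies of a positive variable $\tau$, the expected number of renewals by time $T$ lies between $T/\mathbb E\tau-1$ and $T/\mathbb E\tau+\mathbb E\tau^2/(\mathbb E\tau)^2$. These bounds are due to Wald and to Lorden [19]. With (5), they give for small $s$

$$\frac{1-C\vartheta}{m_-}-C\varepsilon\le\nu\le\frac{1+C\vartheta}{m_+}+C\varepsilon .$$

The arguments of $\Lambda$ in $m_\pm$ are $x+O(\vartheta)(1+|x|)$. By the properties listed after (6), this changes $\Lambda(x)$ by an arbitrarily small multiple of $1+\Lambda(x)$ when $\vartheta$ is small. Letting $\vartheta\to0$ proves (9).

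**The intervals.** Let $x\to x_0$. Define $\tau^0$ like $\tau^\pm$, with drift $\lambda\delta+Ay^2$ and the same Brownian motion. Then $\tau^+\le\tau^0\le\tau^-$. By (D7), $\varepsilon^{1/3}\mathbb E(\tau^--\tau^+)\to0$ as $s\to0$ and then $\vartheta\to0$.

Each interspike interval is one inner part plus a bounded time. The time $\tau^0$ differs in mean by a bounded amount from the time from $-\infty$ to $+\infty$. By scaling, the latter has the law of $\tau_x/(\alpha\varepsilon^{1/3})$. This proves (i).

**The variance.** During passages, $|z-Z(H_c)|\le CR$, and the drift of $X$ is at least $X^2/4-C(s^2+\varsigma^2)$. Integrate this inequality over all passages in $[0,T]$. Each passage changes $X$ by a bounded amount, and the martingale has $L^2$ norm $O(\sqrt{\varepsilon T})=O(1)$. The time outside passages is $O(\mathcal N(T)+1)$. Stationarity gives

$$\rho\le\mathbb E|z-Z(H_c)|^2\le C(\nu+s^2)=O(\varepsilon^{1/3}).$$

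In particular $\operatorname{Re}\mathbb Ez\ge\frac12$ eventually. By (D2), each complete turn keeps $\operatorname{Re}z\le0$ for at least one unit of time. Hence $\rho\ge c\nu-C\varepsilon$, and (9) gives the lower bound in (ii). ∎
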